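# THE MINIMAL STATE DIMENSION FOR GAUSSIAN PROCESS REGRESSION WITH SQUARED EXPONENTIAL COVARIANCE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we determine how many states a Kalman filter needs in order to reproduce Gaussian process (GP) regression with the squared exponential (SE) covariance function. Errors in the posterior mean and variance are measured relative to the exact posterior uncertainty. For $N$ measurements at arbitrary times the answer is $(\gamma+o(1))\log N$, where $\gamma=2\xi_0/\pi^2=0.2431\ldots$ and $\xi_0\tanh\xi_0=1$. The threshold is sharp. Above it, a single time-invariant model has error at most $N^{-c}$ for all measurement times and test points. Below it, every linear recursive algorithm has worst-case error at least $N^{c}$, and continuous nonlinear recursions cannot have vanishing error either. The same constant governs the marginal likelihood of densely sampled records. We also find the threshold for a class of spectral densities decaying like $\exp(-|\omega|^\alpha)$, which includes rational quadratic covariance functions. Finally, we show that the standard Taylor series approximation needs more than four times the optimal number of states.

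***Index Terms*—** Gaussian process regression, state-space approximation, squared exponential, Kalman filter, weighted rational approximation, strong Szegő theorem

## 1. INTRODUCTION

In temporal Gaussian process (GP) regression [1], a signal with stationary covariance function $k$ and spectral density $S(\omega)=\int k(\tau)e^{-i\omega\tau}d\tau$ is observed in independent noise:

$$
f\sim \mathrm{GP}(0,k),\qquad y_j=f(t_j)+\epsilon_j,\qquad \epsilon_j\sim \mathrm N(0,\sigma_j^2),\qquad j=1,\dots,N. \tag{1}
$$

With $\mathbf K=(k(t_i-t_j))$, $\mathbf k(t)=(k(t-t_j))$ and $\boldsymbol\Sigma=\mathrm{diag}(\sigma_j^2)$, the posterior of $f(t)$ has mean and variance

$$
\mu(t)=\mathbf k^{\mathsf T}(t)(\mathbf K+\boldsymbol\Sigma)^{-1}\mathbf y,\qquad V(t)=k(0)-\mathbf k^{\mathsf T}(t)(\mathbf K+\boldsymbol\Sigma)^{-1}\mathbf k(t). \tag{2}
$$

A *state-space approximation of dimension $n$* replaces $S$ by an even, non-negative, integrable rational function $\hat S$ whose denominator has degree at most $2n$. By spectral factorization, $\hat S$ is the spectral density of the output of a linear stochastic differential equation with $n$ states. The corresponding posterior mean $\hat\mu$ and variance $\hat V$ can then be computed by Kalman filtering and smoothing in $O(Nn^3)$ operations [2].

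The main case in which an approximation is needed is the squared exponential (SE),

$$
k(\tau)=s^2e^{-\tau^2/(2\ell^2)},\qquad S(\omega)=s^2\sqrt{2\pi}\,\ell\,e^{-\ell^2\omega^2/2}. \tag{3}
$$

Särkkä and Piché [3] proved that Taylor, Padé and central limit theorem (CLT) approximations of (3) give $\hat\mu\to\mu$ and $\hat V\to V$ uniformly in $t$, for a fixed data set. They compared these approximations numerically as functions of $n$. Convergent approximations of other covariance functions are given in [4–6], and error rates for Matérn covariances in [7]. The best uniform rational approximation of $e^{-x}$ on $[0,\infty)$ has error $(9.28903\ldots+o(1))^{-n}$ [8], and it has been applied to the Gaussian kernel in [9].

These results do not identify the dimension that a given amount of data requires. The posterior narrows as data accumulate, so a fixed approximation error eventually exceeds the posterior uncertainty. The corresponding question has been studied for inducing points [10] and for banded approximations [11]. The aim of this article is to answer it for state-space methods, with matching upper and lower bounds.

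A *design* is a finite list of pairs $(t_j,\sigma_j^2)$ with $\sigma_j>0$, where repeated times are allowed. Its *intensity* is $\sup_t\sum_{t\le t_j<t+1}\sigma_j^{-2}$. Thus $N$ unit-variance measurements have intensity at most $N$, while a bound on the intensity places no limit on the length of the record. We define

$$
\mathcal E(\hat S,\Lambda)=\sup\left\{\frac{\mathrm E\,(\hat\mu(t)-\mu(t))^2}{V(t)}+\left(\frac{\hat V(t)}{V(t)}-1\right)^2\right\}. \tag{4}
$$

The supremum is over all $t\in\mathbb R$ and all designs of intensity at most $\Lambda$, and the expectation is under (1). Let $\mathcal E_n(\Lambda)$ be the infimum of (4) over approximations of dimension $n$.

For the SE, our main result (Theorem 5.1) says that for every $\eta>0$ there is $c>0$ such that, for large $\Lambda$,

$$
\begin{aligned}
\mathcal E_n(\Lambda)&\le\Lambda^{-c}&&\text{if } n\ge(\gamma_2+\eta)\log\Lambda,\\
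\mathcal E_n(\Lambda)&\ge\Lambda^{c}&&\text{if } n\le(\gamma_2-\eta)\log\Lambda,
\end{aligned}
\qquad\quad \gamma_2=\frac{2\xi_0}{\pi^2}=0.2431\ldots, \tag{5}
$$

where $\xi_0>0$ solves $\xi_0\tanh\xi_0=1$. For spectral densities decaying like $\exp(-a|\omega|^\alpha)$, the threshold constant is

$$
\gamma_\alpha=\frac1{\pi^2}\max_{x>0}\int_0^1\alpha v^{\alpha-1}\log\left|\frac{v+x}{v-x}\right|dv. \tag{6}
$$

Lower bounds at the same threshold hold for time-varying filters, for regularly spaced data, and for continuous nonlinear recursions (Theorem 4.2).

The closest work in approximation theory is that of Borwein, Rakhmanov, Saff and Simeonov [12, 13]. Using potentials of signed measures, they showed that approximating $e^{-x}$ with small relative error on $[0,\lambda]$ takes degree about $\lambda/(2\pi)$. Our construction is in the same spirit, but it must control the approximant at all frequencies. Our lower bound starts from the classical connections between state dimension, past–future canonical correlations and mutual information [14–16]. Its main step is to count the large canonical correlations by perturbing the symbol in the strong Szegő theorem.

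## 2. CONVERGENCE OF GP REGRESSORS UNIFORMLY OVER DESIGNS

In this section we give a condition on $\hat S$ that controls (4). The following assumption is in force throughout the paper.

**Assumption** (Spectral density of order $\alpha>0$)**.** *The density $S$ is even, continuous and positive. For some $0<\beta<\frac\pi2\min(1,1/\alpha)$, it extends from $[0,\infty)$ to a continuous function on the sector $|\arg\omega|\le\beta$ that is holomorphic in the interior. For some $a>0$ and $0<\alpha'<\alpha$,*

$$
\log|S(\omega)|=-a\operatorname{Re}\omega^\alpha+O(|\omega|^{\alpha'})\qquad\text{as }\omega\to\infty\text{ in the sector.} \tag{7}
$$

The SE has order 2. We write

$$
\lambda=\log\Lambda,\qquad \Omega=(\lambda/a)^{1/\alpha},\qquad F(x)=\Lambda S(\Omega x),\qquad g_\alpha(x)=(1-|x|^\alpha)_+ .
$$

By (7), uniformly for real $x$,

$$
\log(1+F(x))=\lambda g_\alpha(x)+O(\lambda^{\alpha'/\alpha}). \tag{8}
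$$

The positive constants $c$ and $C$ may change from line to line. They may depend on $S$ and on fixed parameters such as $\eta$, but not on $\Lambda$, $n$ or the design. Let $S_0(\omega)=2/(1+\omega^2)$, the spectral density of $e^{-|\tau|}$.

The next theorem is based on a relative comparison of covariances, a familiar device in misspecified prediction and kernel approximation [17, 18].

**Theorem 2.1** (Design-uniform convergence of the posterior)**.** *There is a constant $C_0$, depending only on $S$, with the following property. If $\Lambda\ge1$, $\varepsilon\le 1/(2C_0)$, and a spectral density $\hat S$ satisfies*

$$
|\hat S-S|\le\varepsilon\,(S+\Lambda^{-1}S_0)\quad\text{on }\mathbb R, \tag{9}
$$

*then $\mathcal E(\hat S,\Lambda)\le5C_0^2\varepsilon^2$.*

*Proof.* Fix a design of intensity at most $\Lambda$ and a test point $t_0$. For $\mathbf u\in\mathbb R^{N+1}$ let

$$
Z=u_0f(t_0)+\sum_{j\ge1}u_jy_j,\qquad \|\mathbf u\|_S^2=\frac1{2\pi}\int\Big|\sum_{j\ge0}u_je^{i\omega t_j}\Big|^2S(\omega)\,d\omega .
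$$

Then $\operatorname{Var}Z=\|\mathbf u\|_S^2+\sum_{j\ge1}u_j^2\sigma_j^2$. Let $\mathbf u'$ be $\mathbf u$ with $u_0$ replaced by zero. The inequality $2|u_iu_j|\le u_i^2\sigma_i^2/\sigma_j^2+u_j^2\sigma_j^2/\sigma_i^2$ gives

$$
\|\mathbf u'\|_{S_0}^2\le\sum_{i\ge1}u_i^2\sigma_i^2\sum_{j\ge1}\sigma_j^{-2}e^{-|t_i-t_j|}\le4\Lambda\sum_{i\ge1}u_i^2\sigma_i^2 . \tag{10}
$$

Since $S\le CS_0$, it follows that $|u_0|\sqrt{k(0)}\le\|\mathbf u\|_S+\|\mathbf u'\|_S\le C\sqrt{\Lambda\operatorname{Var}Z}$. Hence also $\|\mathbf u\|_{S_0}\le|u_0|+\|\mathbf u'\|_{S_0}\le C\sqrt{\Lambda\operatorname{Var}Z}$. Marking moments under $\hat S$ with a hat, we get from (9)

$$
|\widehat{\operatorname{Var}}\,Z-\operatorname{Var}Z|\le\varepsilon'\operatorname{Var}Z,\qquad \varepsilon'=C_0\varepsilon\le\tfrac12. \tag{11}
$$

Minimizing the two variances subject to $u_0=1$ gives $|\hat V(t_0)/V(t_0)-1|\le\varepsilon'$.

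For the mean, put $e=f(t_0)-\mu(t_0)$ and $d=\hat\mu(t_0)-\mu(t_0)$. Then $\operatorname{Cov}(e,d)=0$ and $\widehat{\operatorname{Cov}}(e-d,d)=0$. By (11), the symmetric form $\widehat{\operatorname{Cov}}-\operatorname{Cov}$ has norm at most $\varepsilon'$, so

$$
(1-\varepsilon')\operatorname{Var}d\le\widehat{\operatorname{Var}}\,d=\widehat{\operatorname{Cov}}(e,d)-\operatorname{Cov}(e,d)\le\varepsilon'\sqrt{V(t_0)\operatorname{Var}d}.
$$

Thus $\operatorname{Var}d\le4\varepsilon'^2V(t_0)$. □

We will also need to bound the information in a short record.

**Lemma 2.2** (Information in a window)**.** *Fix $A>0$. For large $\Lambda$, every design of intensity at most $\Lambda$ in an interval of length $A\lambda/\Omega$ satisfies $\log\det(\mathbf I+\boldsymbol\Sigma^{-1}\mathbf K)\le C\lambda^2$.*

*Proof.* Center the interval at zero. In the spectral representation of $f$, discard the frequencies $|\omega|>4^{1/\alpha}\Omega$. For the remaining ones $|\omega t|\le C\lambda$. Replacing $e^{i\omega t}$ by a Taylor polynomial of sufficiently large degree $d=O(\lambda)$ therefore gives a random polynomial that approximates $f(t)$ with mean square error at most $\Lambda^{-2}$ on the interval.

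Also $\sum_j\sigma_j^{-2}\le\Lambda^2$. By the optimality of principal components, the eigenvalues of $\boldsymbol\Sigma^{-1/2}\mathbf K\boldsymbol\Sigma^{-1/2}$ after the first $d+1$ sum to at most one. Each of the first $d+1$ is at most $k(0)\Lambda^2$. □

## 3. WEIGHTED RATIONAL APPROXIMATIONS

In this section we construct approximations that satisfy (9) and have dimension close to $\gamma_\alpha\lambda$. The constant enters through the Hilbert transform of $g_\alpha$,

$$
\varphi_\alpha(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{g_\alpha(v)}{x-v}\,dv=\frac1\pi\int_0^1\alpha v^{\alpha-1}\log\left|\frac{v+x}{v-x}\right|dv .
$$

**Lemma 3.1** (Shape of the phase)**.** *The function $\varphi_\alpha$ is odd. For some $x_*>0$ it increases on $[0,x_*]$ from $0$ to $\pi\gamma_\alpha$, and then decreases to $0$. In particular, $\int_{\mathbb R}|\varphi_\alpha'|=4\pi\gamma_\alpha$. The constant $\gamma_\alpha$ is continuous in $\alpha$.*

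*Proof.* The function is continuous and odd. It is positive on $(0,\infty)$ and tends to zero at infinity. For $x>0$, $x\ne1$,

$$
\varphi_\alpha'(x)=\frac{2\alpha}{\pi}\,x^{\alpha-1}\,\mathrm{p.v.}\!\int_0^{1/x}\frac{v^\alpha}{v^2-1}\,dv .
$$

The integral is strictly decreasing for $0<x<1$ and negative for $x>1$. So $\varphi_\alpha'$ changes sign exactly once on $(0,\infty)$, and the maximum is $\pi\gamma_\alpha$ by (6).

Continuity in $\alpha$ follows from the Cauchy–Schwarz inequality in $L^2((0,1),dv/v)$. In this space $\alpha v^\alpha$ depends continuously on $\alpha$, and the norm of the logarithmic factor is bounded uniformly in $x$. □

For a function $U$ on $\mathbb C$, let $\|\Delta U\|$ denote the total variation of its distributional Laplacian.

**Lemma 3.2** (Extension of $g_\alpha$ to the plane)**.** *Let $\eta>0$. For every sufficiently small $\delta>0$ there is a compactly supported Hölder continuous function $U$ on $\mathbb C$, symmetric in both axes, such that*

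$$
\|\Delta U\|\le8\pi(\gamma_\alpha+\eta),\qquad U(z)=(1-\operatorname{Re}z^\alpha)_+\quad\text{for }|\arg z|\le\delta .
$$

*If $\alpha=2$, the sector may be replaced by the strip $|\operatorname{Im}z|\le\delta$.*

*Proof.* Let $u_\alpha$ be the Poisson extension of $g_\alpha$ to the upper half-plane. It is Hölder continuous, and its outward normal derivative on $\mathbb R$ is $\varphi_\alpha'$. At infinity, $u_\alpha=O(|z|^{-1})$ and $\nabla u_\alpha=O(|z|^{-2})$.

Define $U$ on the sector by the required formula. Put $\vartheta=1-2\delta/\pi$, and on the wedge $\delta\le\arg z\le\pi-\delta$ let

$$
U(z)=u_{\alpha\vartheta}\Big(\big[(\cos\alpha\delta)^{1/\alpha}e^{-i\delta}z\big]^{1/\vartheta}\Big).
$$

Extend $U$ by symmetry. The definitions agree on the boundary rays, where both equal $(1-|z|^\alpha\cos\alpha\delta)_+$.

The function $U$ is harmonic off the four rays and the two arcs on which $1-\operatorname{Re}(\pm z)^\alpha$ vanishes. Near each of the finitely many corner points $z_0$, its gradient is $O(|z-z_0|^{c-1})$. By Green's formula, $\Delta U$ is therefore the measure given by the jumps of the normal derivative across these curves.

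Flux is conformally invariant, so by Lemma 3.1 each of the two wedges contributes at most $4\pi\gamma_{\alpha\vartheta}$. The sector side of each ray contributes $\tan\alpha\delta$, and each arc contributes $2\tan\alpha\delta$. Hence

$$
\|\Delta U\|\le8\pi\gamma_{\alpha\vartheta}+8\tan\alpha\delta\longrightarrow8\pi\gamma_\alpha\qquad(\delta\to0).
$$

For the strip, take $U(x+iy)=(1+y^2-x^2)_+$ when $|y|\le\delta$, and otherwise

$$
U(x+iy)=(1+\delta^2)\,u_2\!\left(\frac{x+i(|y|-\delta)}{\sqrt{1+\delta^2}}\right).
$$

The same count gives $\|\Delta U\|\le8\pi\gamma_2(1+\delta^2)+O(\delta)$.

In either case, multiply $U$ by a smooth radial cutoff at a large scale $r$. This leaves $U$ unchanged on the sector or strip and increases $\|\Delta U\|$ by at most $O(1/r)$. □

**Theorem 3.3** (Approximations above the threshold)**.** *Let $\eta,\varepsilon>0$. For large $\Lambda$ there is a state-space approximation of dimension at most $(\gamma_\alpha+\eta)\lambda$ that satisfies (9). For the SE one may take $\varepsilon=\Lambda^{-c}$, with $c>0$ depending on $\eta$.*

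*Proof.* It suffices to obtain dimension $(\gamma_\alpha+3\eta)\lambda$.

*Step 1: reduction to a density holomorphic at zero.* The SE needs no reduction. In general, fix an even integer $d>\alpha$ and put

$$
S_\tau(\omega)=S\big((\omega^d+\tau^d)^{1/d}\big).
$$

This function is even, holomorphic near zero, and of order $\alpha$ in a possibly smaller sector, with the same $a$. For $\omega>0$, the argument of $S$ has moved by at most $\min(\tau,\tau^d\omega^{1-d})$. The gradient estimate for the harmonic function $\log|S|$ gives $|(\log S)'(\omega)|\le C\omega^{\alpha-1}$ for large real $\omega$. Together with continuity on compact sets, this shows that $S_\tau/S\to1$ uniformly on $\mathbb R$ as $\tau\to0$. Since $\varepsilon$ is fixed, we may assume that $S$ is holomorphic near zero.

*Step 2: the contour.* Take $U$ and $\delta$ from Lemma 3.2, with $\delta<\min(\beta,1)$, using the strip version for the SE. Let

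$$
W=\{z:|\operatorname{Im}z|\le b+b'|\operatorname{Re}z|\},
$$

and let $\Gamma$ be its positively oriented boundary. For the SE take $b=\delta$ and $b'=0$. Otherwise take $b'=\tan\delta$ and $b=b_0/\Omega$, with $b_0>0$ fixed and so small that $F$ is holomorphic near $W$.

There are constants $A$ and $\kappa<1$ such that, for $\zeta\in\Gamma$,

$$
\begin{aligned}
&\log|F(\zeta)|\le\lambda U(\zeta)+C\lambda^\kappa&&\text{if }|\zeta|\le A,\\
&\log|F(\zeta)|\le-c\lambda|\zeta|^\alpha\ \text{ and }\ U(\zeta)=0&&\text{if }|\zeta|>A .
\end{aligned} \tag{12}
$$

For the SE this is immediate. In general it follows from (7), because $\Gamma$ lies within distance $b=O(\lambda^{-1/\alpha})$ of the rays in Lemma 3.2, and both $U$ and $z^\alpha$ are locally Hölder continuous.

The set $\mathbb R\cup\Gamma$ lies in a symmetric union of at most five lines. After increasing $\kappa<1$ if necessary, Lemma A.1 (Appendix A) gives a real even rational function $\rho$ with $\rho(\infty)=1$ and

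$$
\deg\rho\le2(\gamma_\alpha+\eta)\lambda+C\lambda^\kappa,\qquad \big|\log|\rho|-\lambda U\big|\le C\lambda^\kappa\ \text{ on }\mathbb R\cup\Gamma. \tag{13}
$$

*Step 3: a factor that is large on the contour.* We use geometrically spaced poles, as in Newman's construction [19]. Put $J=\lceil\log_2(1/b)\rceil$, $m=\lfloor\eta\lambda/(J+1)\rfloor$, and

$$
B(z)=\prod_{j=0}^J\frac{z-i2^{-j}}{z+i2^{-j}},\qquad \psi=\tfrac12\,(B^m+B^{-m}).
$$

The rational function $\psi$ is real and even and has degree at most $2\eta\lambda$. It satisfies $\psi(\infty)=1$ and $|\psi|\le1$ on $\mathbb R$. For the SE we have $m\ge c\lambda$, and in general $m\ge c\lambda/\log\lambda$.

On the upper half of $\Gamma$ we have $|\zeta|\ge b$ and $\operatorname{Im}\zeta\ge c\min(|\zeta|,1)$. Every factor of $B$ has modulus at most one there. Moreover, for $v>0$,

$$
\left|\frac{\zeta+iv}{\zeta-iv}\right|^2\ge1+\frac{4v\operatorname{Im}\zeta}{(|\zeta|+v)^2}.
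$$

Choosing $v=2^{-j}$ within a factor two of $\min(|\zeta|,1)$ gives $-\log|B(\zeta)|\ge c/(1+|\zeta|^2)$. By symmetry,

$$
|\psi(\zeta)|\ge\sinh\frac{cm}{1+|\zeta|^2}\qquad\text{for all }\zeta\in\Gamma. \tag{14}
$$

*Step 4: the approximant.* Write $R=\rho\psi=P/q$ in lowest terms. The polynomials $P$ and $q$ are real and even, and they have a common degree $2n_0$ with $n_0\le(\gamma_\alpha+2\eta)\lambda+C\lambda^\kappa$. The polynomial $q$ has no real zeros, and $P$ has no zeros on $\Gamma$.

Following the Hermite–Walsh interpolation formula [20], define for real $x$

$$
r(x)=\frac1{2\pi i}\int_\Gamma\left(1-\frac{R(x)}{R(\zeta)}\right)\frac{\zeta F(\zeta)}{\zeta^2-x^2}\,d\zeta. \tag{15}
$$

The polynomial $q(x)P(\zeta)-P(x)q(\zeta)$ is divisible by $\zeta^2-x^2$. Hence $qr$ is an even polynomial of degree at most $2n_0-2$, and it is real by symmetry.

Since $F$ is even and decays rapidly in $W$, Cauchy's formula shows that the first term in (15) equals $F(x)$. From $|\zeta\pm x|\ge b$ we get $1+|x|\le(2+|\zeta|)\,|\zeta\pm x|/b$. Therefore

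$$
|F(x)-r(x)|\le\frac{|R(x)|}{b^2(1+x^2)}\int_\Gamma(2+|\zeta|)^3\,\frac{|F(\zeta)|}{|R(\zeta)|}\,|d\zeta| .
$$

By (12)–(14), the part of the integral with $|\zeta|\le A$ is at most $e^{C\lambda^\kappa-cm}$, and the rest is at most $e^{-c\lambda}$. By (8) and (13), $|R(x)|\le e^{C\lambda^\kappa}(1+F(x))$. Since $\lambda^\kappa+\log(1/b)=o(m)$, we obtain

$$
|F(x)-r(x)|\le\varepsilon_1\left(F(x)+\frac1{1+x^2}\right),\qquad\varepsilon_1=e^{-cm}.
$$

Finally, set

$$
\hat S(\Omega x)=\Lambda^{-1}\left(r(x)+\frac{\varepsilon_1}{1+x^2}\right).
$$

Then $\hat S\ge(1-\varepsilon_1)S>0$, so $\hat S$ is a state-space approximation of dimension $n_0+1$. It satisfies (9) with $\varepsilon=2\Omega^2\varepsilon_1$. This quantity tends to zero, and for the SE it is at most $\Lambda^{-c}$. □

## 4. LOWER BOUNDS FOR RECURSIVE ALGORITHMS

In this section we show that fewer than $\gamma_\alpha\lambda$ states, to leading order, cannot retain what the past measurements say about the future.

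Let $(\mathbf Y_-,\mathbf Y_+)$ be a non-degenerate Gaussian vector. Let $e^{\iota_1}\ge e^{\iota_2}\ge\dots\ge1$ be the eigenvalues of $\operatorname{Cov}(\mathbf Y_+)$ relative to $\operatorname{Cov}(\mathbf Y_+\mid\mathbf Y_-)$. The numbers $1-e^{-\iota_j}$ are the squared canonical correlations. Thus the non-zero $\iota_j$ are symmetric in the two blocks, and no $\iota_j$ increases when a block is replaced by a linear function of itself. We use two further facts.

**(a)** If two joint covariance matrices satisfy $c_1\mathbf C\preceq\mathbf C'\preceq c_2\mathbf C$, then $|\iota_j-\iota_j'|\le\log(c_2/c_1)$ for every $j$. Indeed, the marginal and conditional covariances inherit both inequalities, and the min–max principle applies.

**(b)** If $\mathbf x\in\mathbb R^n$ is an affine function of $\mathbf Y_-$, then

$$
\log\frac{\det\operatorname{Cov}(\mathbf Y_+\mid\mathbf x)}{\det\operatorname{Cov}(\mathbf Y_+\mid\mathbf Y_-)}\ge\sum_{j>n}\iota_j . \tag{16}
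$$

Indeed, $\operatorname{Cov}(\mathbf Y_+\mid\mathbf x)$ dominates $\operatorname{Cov}(\mathbf Y_+\mid\mathbf Y_-)$ and differs from $\operatorname{Cov}(\mathbf Y_+)$ by a matrix of rank at most $n$. Eigenvalue interlacing then gives (16).

We also recall some results on Toeplitz determinants [21]. For real, even, continuous functions on the circle, with Fourier coefficients $u_l=\frac1{2\pi}\int u(\theta)e^{-il\theta}d\theta$, write $\langle u,v\rangle=\sum_{l\ge1}lu_lv_l$ and $\|u\|^2=\langle u,u\rangle$. Let $\mathbf T_M(e^u)$ be the $M\times M$ Toeplitz matrix with symbol $e^u$, and put

$$
E_M(u)=\log\det\mathbf T_M(e^u)-Mu_0 .
$$

The following three properties hold.

- $E_M(u)$ is non-negative and increases to $\|u\|^2$ as $M\to\infty$. This is the strong Szegő theorem in Ibragimov's form.
- $E_M(u)=\|u\|^2$ if $e^{-u}$ is a trigonometric polynomial of degree less than $M$. This is the autoregressive case.
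- $E_M$ is convex in $u$. This follows from Hölder's inequality and Heine's formula, which writes the determinant as the integral of $\exp\sum_{j\le M}u(\theta_j)$ against a probability measure.

For two adjacent blocks of length $M$ of a stationary sequence with spectral density $e^u$, write $\iota_j(u)$ for the numbers above. The Schur complement formula gives

$$
\sum_j\iota_j(u)=2E_M(u)-E_{2M}(u)\le\|u\|^2. \tag{17}
$$

**Lemma 4.1** (Information beyond the first $n$ canonical variables)**.** *Let $0<\gamma'<\gamma_\alpha$. There are $L\ge1$ and $A,c>0$ with the following property. Suppose that $w_\lambda$ are even, continuous, positive spectral densities with*

$$
\lambda^{-1}\log w_\lambda(\theta)\to g_\alpha(L\theta)\quad\text{uniformly on }[-\pi,\pi]. \tag{18}
$$

*Then, for blocks of length $M=\lceil A\lambda\rceil$, large $\lambda$, and all $n\le\gamma'\lambda$,*

$$
\sum_{j>n}\iota_j(\log w_\lambda)\ge c\lambda^2\qquad\text{and}\qquad\iota_{n+1}(\log w_\lambda)\ge c\lambda. \tag{19}
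$$

*Proof.* By Lemma 3.1, $\int_{-x_*}^{x_*}\varphi_\alpha'=2\pi\gamma_\alpha$. So there is a smooth, even, compactly supported $\chi$ with $0\le\chi\le1$ and $\frac1{2\pi}\int\chi\varphi_\alpha'>\gamma'$. For large $L$, regard $G(\theta)=g_\alpha(L\theta)$ and $X(\theta)=\chi(L\theta)$ as functions on the circle. The norm $\|G\|$ is finite, since $G$ is Hölder continuous and of bounded variation.

With $\mathcal F$ denoting the Fourier transform, $2\langle G,X\rangle$ is a Riemann sum of mesh $1/L$ for

$$
\frac1{2\pi^2}\int_0^\infty\xi\,\mathcal Fg_\alpha(\xi)\,\mathcal F\chi(\xi)\,d\xi=\frac1{2\pi}\int\chi\varphi_\alpha' .
$$

Fix $L$ with $2\langle G,X\rangle>\gamma'$. Then fix $\delta>0$ so small that

$$
D:=\|G\|^2-\|G-\delta X\|^2-\gamma'\delta>0 .
$$

We first bound the leading $n$ terms from above. By (a), $\iota_j(\lambda G)\le\iota_j(\lambda G-\delta\lambda X)+\delta\lambda$. With (17), this gives

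$$
\sum_{j\le n}\iota_j(\lambda G)\le\lambda^2\|G-\delta X\|^2+\gamma'\delta\lambda^2=(\|G\|^2-D)\lambda^2. \tag{20}
$$

Next we bound the full sum from below. The function $G$ can be approximated in $\|\cdot\|$ by functions $H=-\log p$, where $p$ is a positive even trigonometric polynomial. To see this, approximate $G$ by a smooth even $G_1$, and then approximate $e^{-G_1}$ in $C^1$.

Let $0<s<1$, $m=\lfloor(1-s)\lambda\rfloor$, $v=m/\lambda$ and $A=1+\deg p$. Apply convexity of $E_M$ to

$$
mH=v\,(\lambda G)+(1-v)\,\frac{m(H-G)}{1-v}.
$$

Since $e^{-mH}=p^m$ has degree less than $M$, and $1-v\ge s$, we get

$$
m^2\|H\|^2=E_M(mH)\le E_M(\lambda G)+\frac{m^2}{s}\|H-G\|^2 .
$$

Choosing first $s$ small and then $H$ close to $G$ gives $E_M(\lambda G)\ge(\|G\|^2-D/4)\lambda^2$ for large $\lambda$. By the identity in (17),

$$
\sum_j\iota_j(\lambda G)\ge(\|G\|^2-D/2)\lambda^2 .
$$

Subtracting (20) leaves at least $D\lambda^2/2$.

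By (a) and (18), replacing $\lambda G$ by $\log w_\lambda$ changes each of the $M=O(\lambda)$ terms by $o(\lambda)$, uniformly. This proves the first inequality in (19). The second follows, after decreasing $c$, because the $\iota_j$ are non-increasing. □

Order the measurements by time. A *recursive predictor with $n$ states* has the form

$$
\mathbf x_j=\Phi_j(\mathbf x_{j-1},y_j)\in\mathbb R^n,\qquad\hat\mu_{j+1}=\Psi_j(\mathbf x_j), \tag{21}
$$

where $\mathbf x_0$ is fixed and the measurable maps $\Phi_j,\Psi_j$ may depend on the whole design. We call it *linear* if the $\Phi_j$ are affine and *continuous* if they are continuous. The Kalman filter of any $n$-dimensional model is a linear predictor.

Let $\mu_j$ and $V_j$ be the exact mean and variance of $f(t_j)$ given $y_1,\dots,y_{j-1}$. Let $Q_j=\mathbf y_{1:j}^{\mathsf T}\operatorname{Cov}(\mathbf y_{1:j})^{-1}\mathbf y_{1:j}$. For integer $\Lambda$, a *regular design* has $t_j=j/\Lambda$ and $\sigma_j=1$.

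**Theorem 4.2** (Failure below the threshold)**.** *Let $0<\eta<\gamma_\alpha$. There are $c,C>0$ such that the following holds for large $\Lambda$ and $n\le(\gamma_\alpha-\eta)\lambda$.*

*There is a design with at most $\Lambda$ unit-variance measurements on which:*

1. *every linear predictor has $\mathrm E(\hat\mu_j-\mu_j)^2\ge\Lambda^cV_j$ for some $j$;*
2. *every continuous predictor has $(\hat\mu_j-\mu_j)^2\ge cV_jQ_{j-1}$ for some $j$ and some data with $Q_{j-1}\ge1$.*

*On every regular design of length at least $T_0=C\lambda/\Omega$:*

3. *every linear predictor has $\mathrm E(\hat\mu_j-\mu_j)^2\ge cV_j$ at some $t_j$ in each subinterval of the record of length $T_0$;*
4. *the law of $\mathbf y$ under any $n$-dimensional linear Gaussian state-space model, time-varying or not, is at total variation distance $1-o(1)$ from its exact law, uniformly over such models.*

*Proof.* Take $L$ and $M$ from Lemma 4.1 with $\gamma'=\gamma_\alpha-\eta$.

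For parts 1 and 2, place $p=\lfloor\Lambda/(2M)\rfloor$ measurements at each of the sites $h,2h,\dots,2Mh$, where $h=1/(L\Omega)$. The site averages $\bar y_i$ are a segment of a stationary sequence. Its spectral density is $1/p$ times

$$
w_\lambda(\theta)=1+\frac ph\sum_{l\in\mathbb Z}S\left(\frac{\theta+2\pi l}h\right). \tag{22}
$$

Here $p/h=\Lambda^{1+o(1)}$, and by (7) the terms with $l\neq0$ contribute $o(1)$. Thus (18) holds. So (19) holds for the first $M$ and the last $M$ averages, which we denote by $\bar{\mathbf y}_-$ and $\bar{\mathbf y}_+$.

Write $\mu_{(i)},\hat\mu_{(i)},V_{(i)}$ for the predictive quantities at the first measurement of site $i$. Write $Q_{(i)}$ for the value of $Q$ after site $i$, and $\mathbf x$ for the state after site $M$.

*Part 1.* For $i>M$, the prediction $\hat\mu_{(i)}$ is a function of $\mathbf x$ and the measurements at sites $M+1,\dots,i-1$. The deviations of these measurements from their site averages are independent of $f$, $\mathbf x$ and the averages. Hence

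$$
V_{(i)}+\mathrm E(\hat\mu_{(i)}-\mu_{(i)})^2\ge V'_{(i)}:=\operatorname{Var}\big(f(ih)\mid\mathbf x,\bar y_{M+1},\dots,\bar y_{i-1}\big)\ge V_{(i)}.
$$

Apply (16) with $\mathbf Y_+=\bar{\mathbf y}_+$ and with $\mathbf Y_-$ consisting of all measurements at the first $M$ sites. Factoring the determinants into successive conditional variances gives

$$
\sum_{i=M+1}^{2M}\log\frac{V'_{(i)}+1/p}{V_{(i)}+1/p}\ge c\lambda^2 .
$$

There are $O(\lambda)$ terms, so $V'_{(i)}/V_{(i)}\ge e^{c\lambda}$ for some $i$. This proves part 1.

*Part 2.* We use an antipodal argument, as in the theory of nonlinear widths [22]. Consider data that are constant at each site, with values $\mathbf v\in\mathbb R^M$ at the first $M$ sites and zero at the others. For such data,

$$
Q_{(M)}=\mathbf v^{\mathsf T}\operatorname{Cov}(\bar{\mathbf y}_-)^{-1}\mathbf v,\qquad Q_{(2M)}=\mathbf v^{\mathsf T}\operatorname{Cov}(\bar{\mathbf y}_-\mid\bar{\mathbf y}_+)^{-1}\mathbf v .
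$$

By (19), $Q_{(2M)}\ge e^{c\lambda}Q_{(M)}$ on a subspace of dimension $n+1$. By the Borsuk–Ulam theorem, this subspace contains a vector $\mathbf v$ with $Q_{(M)}=1$ such that $\mathbf v$ and $-\mathbf v$ produce the same state $\mathbf x$. From then on, the two data sets give equal predictions $\hat\mu_{(i)}$ and opposite exact means.

Suppose that $(\hat\mu_{(i)}-\mu_{(i)})^2\le\varepsilon V_{(i)}Q_{(i-1)}$ for both data sets and all $i>M$. Then $\mu_{(i)}^2\le\varepsilon V_{(i)}Q_{(i-1)}$, and so

$$
Q_{(i)}=Q_{(i-1)}+\frac{\mu_{(i)}^2}{V_{(i)}+1/p}\le(1+\varepsilon)\,Q_{(i-1)} .
$$

Hence $M\varepsilon\ge c\lambda$, which bounds $\varepsilon$ below by a positive constant.

*Part 3.* On a regular design, average blocks of $p=\lfloor\Lambda/(L\Omega)\rfloor$ consecutive measurements, and put $h=p/\Lambda$. The spectral density of the averages is again given by (22), with $S(\omega)$ multiplied by $|p^{-1}\sum_{j=1}^{p}e^{i\omega j/\Lambda}|^2$. This factor is at most 1 everywhere and at least $4/\pi^2$ for $|\omega|\le\pi/h$. So (18) and (19) still hold.

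Choose $C$ so that every window of length $T_0$ contains $2M$ consecutive blocks. In a given window, let $\mathbf Y_+$ consist of the measurements in the last $M$ of these blocks, and let $\mathbf Y_-$ consist of all earlier measurements. Suppose that $\mathrm E(\hat\mu_j-\mu_j)^2\le\varepsilon V_j$ for every index $j$ of $\mathbf Y_+$. Summing over these indices, (16) and (19) give

$$
c\lambda^2\le\sum_j\log\frac{1+(1+\varepsilon)V_j}{1+V_j}\le\varepsilon\sum_j\log(1+V_j)\le\varepsilon\log\det\operatorname{Cov}(\mathbf Y_+).
$$

By Lemma 2.2, the right-hand side is at most $C\varepsilon\lambda^2$. This proves part 3.

*Part 4.* We may assume that the model is non-degenerate, since otherwise the distance is one. Under the model, the cross-covariance of $\mathbf Y_-$ and $\mathbf Y_+$ factors through the state and has rank at most $n$. The model therefore has $\iota_{n+1}=0$, whereas the exact law has $\iota_{n+1}\ge c\lambda$. By (a), some linear statistic has variances under the two laws that differ by a factor of at least $\Lambda^{c/2}$. The total variation distance between the two Gaussian laws of this statistic tends to one. □

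The criterion in part 2 agrees with the first term of (4) when $\hat\mu_j$ is a linear function of the data. In that case the Cauchy–Schwarz inequality gives $\sup_{\mathbf y}(\hat\mu_j-\mu_j)^2/Q_{j-1}=\mathrm E(\hat\mu_j-\mu_j)^2$.

## 5. THE MINIMAL STATE DIMENSION

The upper and lower bounds now combine to give the main result.

**Theorem 5.1** (Sharp threshold for the posterior)**.** *Let $S$ have order $\alpha$, and let $0<\eta<\gamma_\alpha$. There is $c>0$ such that, as $\Lambda\to\infty$:*

1. *if $n\le(\gamma_\alpha-\eta)\log\Lambda$, then $\mathcal E_n(\Lambda)\ge\Lambda^c$;*
2. *if $n\ge(\gamma_\alpha+\eta)\log\Lambda$, then $\mathcal E_n(\Lambda)\to0$, and for the SE $\mathcal E_n(\Lambda)\le\Lambda^{-c}$.*

*In particular, for every fixed $\varepsilon>0$,*

$$
\min\{n:\mathcal E_n(\Lambda)\le\varepsilon\}=(\gamma_\alpha+o(1))\log\Lambda .
$$

*The same statements hold with $\Lambda=N$ when the supremum in (4) is restricted to designs with at most $N$ unit-variance measurements.*

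*Proof.* The second assertion follows from Theorems 2.1 and 3.3. For the first, apply part 1 of Theorem 4.2 to the Kalman filter of $\hat S$. Then take the first $j-1$ measurements as the design in (4), and $t_j$ as the test point. This design has at most $\Lambda$ unit-variance measurements, and every such design has intensity at most $\Lambda$. This also proves the last assertion. □

**Corollary 5.2** (Sharp threshold for the marginal likelihood)**.** *Consider the SE on regular designs of length $T$, where $T/\sqrt{\log\Lambda}\to\infty$ and $\log T=o(\log\Lambda)$. Let $N$ be the number of measurements, and let $0<\eta<\gamma_2$.*

1. *If $n\ge(\gamma_2+\eta)\log N$, there are $n$-dimensional approximations for which the Kullback–Leibler divergence between the exact and approximate laws of $\mathbf y$ tends to zero.*
2. *If $n\le(\gamma_2-\eta)\log N$, the total variation distance tends to one for all $n$-dimensional linear Gaussian state-space models.*

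*Proof.* Since $\log N\sim\lambda$, the second claim is part 4 of Theorem 4.2.

For the first, take $\hat S$ from Theorem 3.3 with $\eta/2$ in place of $\eta$ and $\varepsilon=\Lambda^{-c}$. Let $\hat{\mathbf K}$ and $\mathbf K_0$ be the covariance matrices belonging to $\hat S$ and $S_0$. Put $\mathbf C=\mathbf K+\mathbf I$ and

$$
\mathbf D=\mathbf C^{-1/2}(\hat{\mathbf K}-\mathbf K)\mathbf C^{-1/2},\qquad\mathbf B=\mathbf C^{-1/2}(\mathbf K+\Lambda^{-1}\mathbf K_0)\mathbf C^{-1/2}.
$$

By (9) and (10), $-\varepsilon\mathbf B\preceq\mathbf D\preceq\varepsilon\mathbf B$ and $\mathbf B\preceq4\mathbf I$. Because $\operatorname{tr}[(\varepsilon\mathbf B-\mathbf D)(\varepsilon\mathbf B+\mathbf D)]\ge0$, we get $\operatorname{tr}\mathbf D^2\le4\varepsilon^2\operatorname{tr}\mathbf B$.

Split the record into unit intervals. Fischer's determinant inequality and Lemma 2.2 give

$$
\operatorname{tr}\mathbf B\le\log\det(\mathbf I+\mathbf K)+N/\Lambda\le C(1+T)\lambda^2 .
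$$

Once $\|\mathbf D\|\le1/2$, the divergence in either direction is at most $\operatorname{tr}\mathbf D^2\le C(1+T)\lambda^2\Lambda^{-2c}$. This tends to zero. □

**Example 5.1** (Squared exponential)**.** For $0<x<1$,

$$
\pi\varphi_2(x)=2x+2(1-x^2)\operatorname{artanh}x,\qquad\pi\varphi_2'(x)=4(1-x\operatorname{artanh}x).
$$

The maximum is at $x=\tanh\xi_0=1/\xi_0$, where $\xi_0=1.19967\ldots$, and there $\pi\varphi_2=2\xi_0$. Hence $\gamma_2=2\xi_0/\pi^2$, which gives (5).

**Example 5.2** (Rational quadratic)**.** Let $k(\tau)=s^2(1+\tau^2/(2\nu\ell^2))^{-\nu}$ with $\nu>1/2$. Its spectral density is proportional to $|\omega|^{\nu-1/2}K_{\nu-1/2}(\sqrt{2\nu}\,\ell|\omega|)$. By the standard asymptotics of the modified Bessel function, it has order 1. For $0<x<1$ we have $\pi\varphi_1'(x)=\log((1-x^2)/x^2)$, so the maximum is at $x=1/\sqrt2$. Therefore, for every such $\nu$,

$$
\gamma_1=\frac{2\log(1+\sqrt2)}{\pi^2}=0.1786\ldots
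$$

## 6. COMPARISON WITH EARLIER APPROXIMATIONS

In this section we compare the optimum with two of the SE approximations analyzed in [3]. With $u=\ell^2\omega^2/2$, the Taylor approximation and the first-order CLT (Matérn) approximation are

$$
\hat S_{\mathrm T}=\frac{S(0)}{\sum_{j=0}^nu^j/j!},\qquad\hat S_{\mathrm M}=\frac{S(0)}{(1+u/n)^n}.
$$

**Theorem 6.1** (Suboptimality of the Taylor and Matérn approximations)**.** *Fix $0<\vartheta<1$ and $A>0$. There is $c>0$ such that, for large $\Lambda$, we have $\mathcal E(\hat S_{\mathrm T},\Lambda)\ge\Lambda^c$ if $n\le\vartheta\log\Lambda$, and $\mathcal E(\hat S_{\mathrm M},\Lambda)\ge\Lambda^c$ if $n\le A\log\Lambda$.*

*Proof.* Both approximations dominate $S$. At $\omega=\Omega x$ we have $u=\lambda x^2$, and the two denominators are at most

$$
\exp\big(\lambda\vartheta(x^2-\log\vartheta)\big)\qquad\text{and}\qquad\exp\big(\lambda A\log(1+x^2/A)\big).
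$$

At $x=1$, the coefficient of $\lambda$ is less than one in both exponents. In either case, therefore, $\Lambda\hat S(\Omega x)\ge\Lambda^c$ for $1\le x\le1+c$, with $c>0$ small.

Take $t_j=j/\Omega$ and $\sigma^2=2\Omega/\Lambda$, a design of intensity at most $\Lambda$. Let $w$ and $\hat w$ be the exact and approximate spectral densities of the measurements. Then $\hat w\ge w$ everywhere, and $\hat w/w\ge\Lambda^{c/2}$ on $[1,1+c]$. As the record grows, the Kolmogorov–Szegő formula for one-step prediction gives

$$
\log\frac{\hat V+\sigma^2}{V+\sigma^2}\longrightarrow\frac1{2\pi}\int_{-\pi}^\pi\log\frac{\hat w}{w}\,d\theta\ge\frac{c^2\lambda}{4\pi}.
$$

So $\hat V/V$ exceeds a fixed positive power of $\Lambda$ on some finite design. □

The Taylor approximation thus needs asymptotically at least $1/\gamma_2=4.11\ldots$ times the optimal dimension. The Matérn approximation needs an unbounded multiple of it.

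Optimizing the uniform error does not explain (5) either. By [8], making $\sup|\hat S-S|$ smaller than the noise level $1/\Lambda$ takes $\log\Lambda/\log9.28903\ldots\approx0.449\log\Lambda$ states. At $n\sim\gamma_2\log\Lambda$, every approximation has uniform error above $\Lambda^{-0.55}$. Condition (9) tolerates such errors at frequencies where the signal is much stronger than the noise.

## 7. CONCLUSION AND DISCUSSION

We have determined, to leading order, the state dimension needed to reproduce GP regression with the SE covariance function and with any spectral density of order $\alpha$. A single time-invariant model, which does not depend on the measurement times, attains the threshold. Neither adapting a filter to the design nor allowing continuous nonlinear updates lowers it.

The constant has a signal processing interpretation. The function $\frac\lambda2\varphi_\alpha(\omega/\Omega)$ is, up to sign, the phase of the minimum-phase filter with power spectrum $\exp(\lambda g_\alpha(\omega/\Omega))$, which is the limiting shape of signal plus noise. By Lemma 3.1, the minimal dimension $\gamma_\alpha\lambda$ is the total variation of this phase divided by $2\pi$.

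The results are asymptotic. We have not optimized lower-order terms or studied the numerical conditioning of (15), so other approximations may be preferable for small $n$. The criterion (4) includes filtering and forecasting, and smoothing only in the interior of a long regular record may need fewer states. The exact likelihood threshold for records whose length grows as a power of $\Lambda$ is also left open.

## A. DISCRETIZATION OF THE POTENTIAL

The proof of Theorem 3.3 relies on the following quantitative form of the standard replacement of a measure by point masses.

**Lemma A.1.** *Let $U$ be compactly supported, Hölder continuous and symmetric in both axes, with $\|\Delta U\|<\infty$. There are $C$ and $\kappa<1$, depending only on $U$, with the following property. For every $\lambda\ge2$ and every union $\Xi$ of at most five lines that is symmetric in both axes, there is a real even rational function $\rho$ with $\rho(\infty)=1$ and*

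$$
\deg\rho\le\frac{\lambda\|\Delta U\|}{4\pi}+C\lambda^\kappa,\qquad\big|\log|\rho|-\lambda U\big|\le C\lambda^\kappa\ \text{ on }\Xi .
$$

*Proof.* Let $U_*$ be a radial mollification of $U$ at scale $\lambda^{-1/10}$. Then $|U_*-U|\le C\lambda^{-c}$ and $\|\Delta U_*\|\le\|\Delta U\|$. The signed measure $\nu=\frac\lambda{8\pi}\Delta U_*$ is supported in a fixed square, has total mass zero, and has density $O(\lambda^{6/5})$. It satisfies

$$
\frac\lambda4U_*(z)=\int\log|z-w|\,d\nu(w).
$$

Divide the square into $O(\lambda^{2/3})$ squares $I$ of side $d\asymp\lambda^{-1/3}$. By comparing areas, each $I$ contains a point $w_I$ at distance at least $d/20$ from $\Xi$. Rounding the partial sums of the numbers $\nu(I)$ gives integers $m_I$ with $|m_I-\nu(I)|\le1$ and $\sum m_I=0$. The function

$$
\rho_1(z)=\prod_I(z-w_I)^{m_I}
$$

equals one at infinity and has degree at most $\frac12\|\nu\|+O(\lambda^{2/3})$.

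Fix $z\in\Xi$ and put $L(w)=\log\big(|z-w|/(1+|z|)\big)$. Since both total masses vanish,

$$
\log|\rho_1(z)|-\frac\lambda4U_*(z)=\sum_I\big(m_I-\nu(I)\big)L(w_I)+\sum_I\int_I\big(L(w_I)-L(w)\big)\,d\nu(w).
$$

The first sum is $O(\lambda^{2/3}\log\lambda)$, because $|L(w_I)|\le C\log\lambda$.

In the second sum, $|L(w_I)-L(w)|\le Cd/|z-w|$ on the squares at distance at least $d$ from $z$. On each of the boundedly many other squares, the area integral of $|L(w_I)-L(w)|$ is $O(d^2)$. The second sum is therefore $O(\lambda^{6/5}d)=O(\lambda^{13/15})$.

The function

$$
\rho(z)=\rho_1(z)\,\rho_1(-z)\,\overline{\rho_1(\bar z)}\;\overline{\rho_1(-\bar z)}
$$

now has all the required properties. □

## B. REFERENCES

[1] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*, MIT Press, 2006.

[2] J. Hartikainen and S. Särkkä, "Kalman filtering and smoothing solutions to temporal Gaussian process regression models," in *Proc. IEEE MLSP*, 2010.

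[3] S. Särkkä and R. Piché, "On convergence and accuracy of state-space approximations of squared exponential covariance functions," in *Proc. IEEE MLSP*, 2014.

[4] A. Solin and S. Särkkä, "Gaussian quadratures for state space approximation of scale mixtures of squared exponential covariance functions," in *Proc. IEEE MLSP*, 2014.

[5] T. Karvonen and S. Särkkä, "Approximate state-space Gaussian processes via spectral transformation," in *Proc. IEEE MLSP*, 2016.

[6] J. Loper, D. Blei, J. P. Cunningham, and L. Paninski, "Linear-time inference for Gaussian processes on one dimension," 2020, arXiv:2003.05554.

[7] D. Bolin, V. Mehandiratta, and A. B. Simas, "Linear cost and exponentially convergent approximation of Gaussian Matérn processes on intervals," 2024, arXiv:2410.13000.

[8] A. A. Gonchar and E. A. Rakhmanov, "Equilibrium distributions and degree of rational approximation of analytic functions," *Mathematics of the USSR-Sbornik*, vol. 62, 1989.

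[9] S. Jiang, "A fast Gauss transform in one dimension using sum-of-exponentials approximations," 2019, arXiv:1909.09825.

[10] D. R. Burt, C. E. Rasmussen, and M. van der Wilk, "Rates of convergence for sparse variational Gaussian process regression," in *Proc. ICML*, 2019.

[11] O. Kassi, B. Stankewitz, and B. Szabo, "Posterior contraction rates for banded approximations of Gaussian processes," 2026, arXiv:2611.16482.

[12] P. Borwein, E. A. Rakhmanov, and E. B. Saff, "Rational approximation with varying weights I," *Constructive Approximation*, vol. 12, 1996.

[13] E. A. Rakhmanov, E. B. Saff, and P. C. Simeonov, "Rational approximation with varying weights II," *Journal of Approximation Theory*, vol. 92, 1998.

[14] H. Akaike, "Markovian representation of stochastic processes by canonical variables," *SIAM Journal on Control*, vol. 13, 1975.

[15] N. P. Jewell and P. Bloomfield, "Canonical correlations of past and future for time series: Definitions and theory," *Annals of Statistics*, vol. 11, 1983.

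[16] I. A. Ibragimov and Y. A. Rozanov, *Gaussian Random Processes*, Springer, 1978.

[17] M. L. Stein, *Interpolation of Spatial Data: Some Theory for Kriging*, Springer, 1999.

[18] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh, "Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees," in *Proc. ICML*, 2017.

[19] D. J. Newman, "Rational approximation to $|x|$," *Michigan Mathematical Journal*, vol. 11, 1964.

[20] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, American Mathematical Society, 5th edition, 1969.

[21] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory*, American Mathematical Society, 2005, Chapters 1, 2 and 6.

[22] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, vol. 63, 1989.
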